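\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\setlist[enumerate]{label={(\arabic*)},align=left,leftmargin=*,itemsep=0.1em}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}

\title{\bf A Short Proof of Anytime Validity for Conformal Prediction on Streaming Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prediction sets for a data stream may be inspected at any moment, while the distribution of the stream may change without notice. Fang (2026) shows that a modification of Adaptive Conformal Inference keeps the running average of the conditional miscoverage probabilities below a target level at all times, with high probability, and obtains the same guarantee for rolling averages. The proof imports three results on confidence sequences and bounds the derivative of each resulting margin. We give a short, self-contained proof of both theorems, for the same algorithms and with the same constants. Running validity follows directly from the fact that a probability is at most one, with no bound on the increments of the margin. One family of supermartingales gives all three margins, and its parametrization makes the empirical Bernstein case the same calculation as the Hoeffding case. A scaling inequality replaces the derivative bounds. The only results quoted are Ville's inequality and Hoeffding's lemma. The argument also shows that a smaller buffer and a smaller empirical Bernstein margin suffice for validity.
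\end{abstract}

\section{Introduction}\label{sec:intro}

A forecaster who reports a prediction set in every period learns whether the set missed, but never learns how likely it was to miss. Write $Z_t$ for the indicator of a miss at time $t$ and $\nu_t$ for its conditional probability, the \emph{true miscoverage rate}. Adaptive Conformal Inference \citep[ACI,][]{gibbs} steers the average of the $Z_t$ towards a target level $\alpha$. A user who may audit the forecaster at any moment wants more: the average of the $\nu_t$ should never exceed $\alpha$.

\citet{fang} achieves this under arbitrary distributional shifts. The procedure adds the margin of a confidence sequence to the number of misses, runs ACI on this certified sum, and reports the whole real line when too little of the allowance $\alpha t$ is left. The purpose of this paper is to prove that result from first principles, in about two pages.

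\paragraph{Related Literature.}
One line of work supplies the pathwise reasoning. \citet{gibbs} confine the ACI level to a bounded interval by noting that the real line always covers and the empty set never does. In conservative bandits, \citet{wu} maintain a cumulative constraint by taking a default action whenever a lower confidence bound on the remaining budget is negative. Our proof of running validity is a budget argument of this kind. The idea also appears informally in \citet[Section 3.3]{fang}, where it motivates the feasibility check, although the proof there goes through the increments of the certified sum.

A second line of work supplies the margins. Union bounds over geometric epochs, now called stitching, go back to \citet{darling}; for normal mixtures, see \citet{robbins}. The three boundaries used by Fang are due to \citet{howard}. From them we take the tuning of each epoch at its geometric midpoint and the empirical Bernstein supermartingale, which combines a predictable forecast with an inequality of \citet{fan}. \citet{orabona} gives a short betting proof of an empirical Bernstein iterated logarithm bound, and \citet{chugg} give further closed forms, but their boundaries differ from those in Fang's algorithms. We know of no earlier proof of Fang's theorems other than the original one.

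\paragraph{Targets and Inferential Goals.}
Our target is the main theorem of \citet[Theorem 4.1]{fang}, whose central claim is
\begin{equation}\label{eq:goal}
  \PP\Big(\forall\tau\ge1:\ \frac1\tau\sum_{t=1}^{\tau}\nu_t\le\alpha\Big)\ge1-\delta .
\end{equation}
We prove all three parts of that theorem and both parts of its rolling counterpart \citep[Theorem 4.2]{fang}. The algorithms take a confidence sequence as an input, and the running algorithm also takes a bound $c$ on the increments of the certified sum. Most of the work lies in showing that the three explicit margins, with their explicit values of $c$, are legitimate inputs. We therefore treat general inputs and also carry out this verification in full.

\paragraph{Methods.}
The first simplification is to follow the true sum $\sum_{i\le t}\nu_i$ itself. It grows by at most one per step, whatever the margin does. Hence \eqref{eq:goal} needs neither $c$ nor the pathwise bound on the certified sum.

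The second simplification removes the sub-gamma stitching theorem. Under the substitution $\lambda=u/(1+u)$, the linear boundary of Bernstein type becomes
\begin{equation}\label{eq:substitution}
  \frac{L}{\lambda}+\frac{\lambda v}{2(1-\lambda)}=\Big(\frac{L}{u}+\frac{uv}{2}\Big)+L .
\end{equation}
The bracket is the sub-Gaussian linear boundary, and the extra term does not depend on $u$. One choice of $u$ per epoch thus serves both stitched margins. The substitution is a known route to the fixed-time Bernstein bound $\sqrt{2vL}+L$ \citep[cf.][]{bercu}; here we apply it before stitching.

Table \ref{tab:comparison} lists these and the remaining savings. The pathwise bounds on the certified sums were already short in \citet{fang}, and for those we only condense the original arguments.

\begin{table}[!htb]
\centering\footnotesize
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.19\textwidth}p{0.41\textwidth}p{0.30\textwidth}}
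\toprule
Step & Original proof & This paper\\
\midrule
Running validity & Via the constant $c$ and the pathwise bound on the certified sum & Directly from $\nu_t\le1$\\
Stitched margins & Theorems 1 and 4 of \citet{howard}, with the value of $\zeta(1.4)$ & One sub-Gaussian calculation, with $3.5/\log2<5.19$\\
Normal mixture & Proposition S2 of \citet{howard} & $e^{|x|}\ge e^x+e^{-x}-1$ and one Gaussian integral\\
Constant $c$ & A derivative bound for each margin & One scaling inequality\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs.}
\label{tab:comparison}
\end{table}

\paragraph{Paper Structure.}
Section \ref{sec:warmup} collects the tools, and Section \ref{sec:setup} fixes the notation. Section \ref{sec:theory} states Lemma \ref{lem:margins} on the margins, followed by Theorems \ref{thm:run} and \ref{thm:roll} on the two averages. Section \ref{sec:discussion} records what the proof yields beyond these statements. The lemma is derived in Appendix \ref{app:derivations}, and the theorems are proved in Appendix \ref{app:proofs}.

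\section{Warmup: Three Elementary Tools}\label{sec:warmup}

\begin{enumerate}
  \item \emph{Ville's inequality} \citep{ville}. If $(W_t)_{t\ge0}$ is a nonnegative supermartingale with $W_0=1$, then $\PP(\exists t:W_t\ge a)\le1/a$ for every $a>0$. This is Markov's inequality for the process stopped on reaching $a$.
  \item \emph{Hoeffding's lemma} \citep{hoeffding}. If $Z\in[0,1]$ has mean $\nu$, then $\EE e^{u(\nu-Z)}\le e^{u^2/8}$ for every $u\in\mathbb{R}$. Indeed, the logarithm of the left-hand side has value and slope zero at $u=0$, and its second derivative is the variance of a $[0,1]$-valued variable, which is at most $1/4$.
  \item \emph{First violation}. If a sequence starts below a bound and is below it after every step at which it increases, then it is always below it, since a first violation would have to be an increase. Here ``below'' may be read as either $\le$ or $<$.
\end{enumerate}

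\section{Set-up}\label{sec:setup}

Fix $\alpha,\delta\in(0,1)$. At time $t\ge1$, a procedure reports a prediction set $\mathcal{C}_{t-1}(X_t)$ for a real response $Y_t$. Let $\FF_{t-1}$ be generated by the earlier observations and the current features $X_t$, and put
\begin{equation*}
  Z_t=\mathbf{1}\{Y_t\notin\mathcal{C}_{t-1}(X_t)\},\qquad \nu_t=\EE[Z_t\mid\FF_{t-1}].
\end{equation*}
The law of the data is arbitrary. On the basis of the earlier observations, the procedure either \emph{abstains} or is \emph{active}. At an abstention it reports $\mathbb{R}$, so that $Z_t=\nu_t=0$. At an active step it reports a split conformal set at some level $\eta_t>0$. The only property of these sets that we use is the ACI convention that the set is empty, and hence $Z_t=1$, when $\eta_t\ge1$. Nothing below changes if $X_t$ is left out of $\FF_{t-1}$.

Let $N_t$ count the active steps up to time $t$, and define
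\begin{equation*}
  S_t=\sum_{i\le t}Z_i,\qquad M_t=\sum_{i\le t}(\nu_i-Z_i),\qquad
  \widehat V_t=\sum_{i\le t,\ i\text{ active}}(Z_i-p_i)^2,
\end{equation*}
where $p_i=S_{i-1}/N_{i-1}\in[0,1]$, with $0/0=0$. The running averages are $\bar Z_\tau=S_\tau/\tau$ and $\bar\nu_\tau=(S_\tau+M_\tau)/\tau$. A \emph{window rule} is a deterministic sequence $k_\tau\in\{1,\dots,\tau\}$ for which $s_\tau=\tau-k_\tau$ is non-decreasing; we set $k_0=s_0=0$. The rolling averages $\bar Z^{(k)}_\tau$ and $\bar\nu^{(k)}_\tau$ are taken over $s_\tau<t\le\tau$.

A \emph{margin} is a process $b_t\ge0$, computed from the record of active steps and misses, that starts at $b_0=0$ and does not change at abstentions. It is \emph{one-sided} if $\PP(\forall t:M_t\le b_t)\ge1-\delta$, and \emph{two-sided} if the same holds for $|M_t|$. In Fang's notation, $b_t$ is the scaled margin $t\omega_t$ or $t\omega'_t$ of a confidence sequence.

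\section{Theory and Methods}\label{sec:theory}

Each of the three explicit margins has the form $b_t=g(v_t)\mathbf{1}\{N_t\ge1\}$, where $v_t$ takes a deterministic value $v_*$ at the first active step. For a tuning constant $\rho>0$, let
\begin{equation*}
  A(v)=(\log\log(2v))_++0.72\log\frac{5.19}{\delta},\qquad
  H(v)=\log\Big(1+\frac{\sqrt{v/\rho}}{2\delta}\Big).
\end{equation*}
\begin{enumerate}
  \item Stitched Empirical Bernstein Margin: $v_t=\widehat V_t\vee1$, $v_*=1$, and
  \begin{equation}\label{eq:eb}
    g(v)=1.7\sqrt{vA(v)}+3.4A(v)+0.002\log(5.19/\delta).
  \end{equation}
  \item Hoeffding Margin: $v_t=(N_t/4)\vee1$, $v_*=1$, and
  \begin{equation}\label{eq:hoeffding}
    g(v)=1.7\sqrt{vA(v)}.
  \end{equation}
  \item Normal Mixture Margin: $v_t=N_t/4+\rho$, $v_*=1/4+\rho$, and
  \begin{equation}\label{eq:normal}
    g(v)=\sqrt{2vH(v)}.
  \end{equation}
\end{enumerate}
These are exactly the margins of \citet{fang}; for \eqref{eq:eb}, note that $3.4\cdot0.72+0.002=2.45$.

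\begin{lemma}[The explicit margins]\label{lem:margins}
For any procedure as in Section \ref{sec:setup} and each of \eqref{eq:eb}--\eqref{eq:normal}:
\begin{enumerate}
  \item $b_t$ is a one-sided margin, and replacing $\delta$ by $\delta/2$ in its formula gives a two-sided margin;
  \item $0\le b_t-b_{t-1}\le g(v_*)$ for all $t\ge1$, on every sample path.
\end{enumerate}
\end{lemma}

Part (1) comes from a single family of supermartingales,
\begin{equation}\label{eq:supermartingale}
  E_t(u)=\exp\Big\{\frac{uM_t-u^2V_t/2}{1+\kappa u}\Big\},\qquad u\ge0,
\end{equation}
where $(\kappa,V_t)=(1,\widehat V_t)$ for \eqref{eq:eb}, and $(\kappa,V_t)=(0,N_t/4)$ for \eqref{eq:hoeffding} and \eqref{eq:normal}. Part (2) holds because $g(v)/v$ is non-increasing, so that no later increment of the margin exceeds the first.

\subsection{True Running Average Miscoverage Rate}

Algorithm 1 of \citet{fang} takes a learning rate $\gamma>0$, a buffer $B$ and a one-sided margin $b_t$. It forms the certified sum $S^c_t=S_t+b_t$, sets
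\begin{equation}\label{eq:rule}
  \eta_t=\alpha+\gamma\{\alpha(t-1)-S^c_{t-1}-B\},
\end{equation}
and is active exactly when $\eta_t>0$. Its last input is a constant $c\ge1$ with $S^c_t-S^c_{t-1}\le c$ for all $t$. By Lemma \ref{lem:margins}, each of \eqref{eq:eb}--\eqref{eq:normal} qualifies with $c=1+g(v_*)$, which is Fang's value in each case.

\begin{theorem}[\citealp{fang}, Theorem 4.1]\label{thm:run}
Run this procedure with $\gamma>0$ and $B\ge\alpha/\gamma-\alpha+c$. For every law of the data:
\begin{enumerate}
  \item $\PP(\forall\tau\ge1:\ \bar\nu_\tau\le\alpha)\ge1-\delta$;
  \item every sample path satisfies $S^c_\tau\le\alpha\tau$, and hence $\bar Z_\tau\le\alpha$, for all $\tau\ge1$;
  \item if $b_t$ is non-decreasing, as it is for \eqref{eq:eb}--\eqref{eq:normal}, every sample path satisfies $S^c_\tau>\alpha\tau-\{B+(1-\alpha)/\gamma+\alpha\}$ for all $\tau\ge1$.
\end{enumerate}
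\end{theorem}

The three parts are proved independently, each by looking at a first violation. A step is active only if more than $c$ of the allowance is unused. This covers the growth of the true sum in Part (1) and of the certified sum in Part (2). For Part (3), the unused allowance can grow only when the set covers, which cannot happen once $\eta_t\ge1$.

\subsection{True Rolling Average Miscoverage Rate}

Algorithm 2 of \citet{fang} takes a window rule and a two-sided margin $b_t$. For $s\le t$, it forms the certified sum
\begin{equation}\label{eq:window}
  C(s,t)=\min\{N_t-N_s,\ S_t-S_s+b_t+b_s\},
\end{equation}
and it sets $\eta_t=\alpha+\gamma\{\alpha k_{t-1}-C(s_{t-1},t-1)-B\}$. Let $C^{(z)}(s,t)$ be the value that $C(s,t)$ would take after an active step $t$ with $Z_t=z$, and let $\tau_s=\inf\{i\ge1:s_i=s\}$. The step $t$ is active exactly when $\eta_t>0$ and
\begin{equation}\label{eq:check}
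  C^{(z)}(s,t)\le\alpha\{\max(t,\tau_s)-s\}
\end{equation}
for both $z\in\{0,1\}$ and all $s$ with $s_t\le s<t$ and $\tau_s<\infty$.

\begin{theorem}[\citealp{fang}, Theorem 4.2]\label{thm:roll}
Run this procedure with any window rule, $\gamma>0$ and $B\ge0$. For every law of the data:
\begin{enumerate}
  \item $\PP(\forall\tau\ge1:\ \bar\nu^{(k)}_\tau\le\alpha)\ge1-\delta$;
  \item every sample path satisfies $C(s_\tau,\tau)\le\alpha k_\tau$, and hence $\bar Z^{(k)}_\tau\le\alpha$, for all $\tau\ge1$.
\end{enumerate}
\end{theorem}

The same tool applies once the start of the window is held fixed. The certified sum then moves only at active steps, and each of them has passed \eqref{eq:check}.

\section{Discussion}\label{sec:discussion}

The proof gives somewhat more than the original statements. First, Part (1) of Theorem \ref{thm:run} holds for every one-sided margin, however large its increments, as soon as $B\ge\alpha/\gamma-\alpha+1$. The larger buffer is needed only for the bound on the certified sum in Part (2). For $\alpha=\delta=0.05$ and the margin \eqref{eq:eb}, this lowers the required buffer by $c-1\approx14.5$. Second, by \eqref{eq:curve} below, Lemma \ref{lem:margins} and both theorems remain true if \eqref{eq:eb} is replaced by the smaller function $1.7\sqrt{vA(v)}+1.4A(v)$. Third, the value of $c$ for the normal mixture margin is justified for all $\delta\in(0,1)$, whereas the original derivation assumes $\delta\le1/2$. We have not studied how the first two changes affect the width of the prediction sets.

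\begin{thebibliography}{99}

\bibitem[Bercu et~al.(2015)]{bercu}
Bercu, B., B. Delyon, and E. Rio (2015).
\emph{Concentration Inequalities for Sums and Martingales}. Springer.

\bibitem[Chugg and Ramdas(2025)]{chugg}
Chugg, B. and A. Ramdas (2025).
Closed-form empirical Bernstein confidence sequences for scalars and matrices. arXiv:2512.21300.

\bibitem[Darling and Robbins(1967)]{darling}
Darling, D.~A. and H. Robbins (1967).
Iterated logarithm inequalities. \emph{Proceedings of the National Academy of Sciences} 57, 1188--1192.

\bibitem[Fan et~al.(2015)]{fan}
Fan, X., I. Grama, and Q. Liu (2015).
Exponential inequalities for martingales with applications. \emph{Electronic Journal of Probability} 20, 1--22.

\bibitem[Fang(2026)]{fang}
Fang, C. (2026).
Anytime valid conformal prediction on streaming time series. arXiv:2611.20905.

\bibitem[Gibbs and Cand\`es(2021)]{gibbs}
Gibbs, I. and E. Cand\`es (2021).
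Adaptive conformal inference under distribution shift. \emph{Advances in Neural Information Processing Systems} 34.

\bibitem[Hoeffding(1963)]{hoeffding}
Hoeffding, W. (1963).
Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58, 13--30.

\bibitem[Howard et~al.(2021)]{howard}
Howard, S.~R., A. Ramdas, J. McAuliffe, and J. Sekhon (2021).
Time-uniform, nonparametric, nonasymptotic confidence sequences. \emph{The Annals of Statistics} 49, 1055--1080.

\bibitem[Orabona(2026)]{orabona}
Orabona, F. (2026).
From betting to empirical Bernstein LIL. arXiv:2605.22124. Technical report dated 2018.

\bibitem[Robbins(1970)]{robbins}
Robbins, H. (1970).
Statistical methods related to the law of the iterated logarithm. \emph{The Annals of Mathematical Statistics} 41, 1397--1409.

\bibitem[Ville(1939)]{ville}
Ville, J. (1939).
\emph{\'Etude critique de la notion de collectif}. Gauthier-Villars.

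\bibitem[Wu et~al.(2016)]{wu}
Wu, Y., R. Shariff, T. Lattimore, and C. Szepesv\'ari (2016).
Conservative bandits. \emph{International Conference on Machine Learning}. arXiv:1602.04282.

\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{Derivations}\label{app:derivations}

This appendix proves Lemma \ref{lem:margins}: Part (1) in Sections \ref{app:super} and \ref{app:margins}, and Part (2) in Section \ref{app:c}.

\subsection{Derivation of the Supermartingale Property}\label{app:super}

We show that $E_t(u)/E_{t-1}(u)$ has conditional mean at most one given $\FF_{t-1}$, which determines whether step $t$ is active. At an abstention the ratio is one. At an active step with $\kappa=0$, the claim is Hoeffding's lemma. For $\kappa=1$, put $\lambda=u/(1+u)$ and $x=p_t-Z_t\in[-1,1]$. The logarithmic series gives
\begin{equation*}
  \log(1+\lambda x)\ge\lambda x-\frac{x^2}{2}\sum_{n\ge2}\lambda^n=\lambda x-\frac{\lambda ux^2}{2}.
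\end{equation*}
With the $\FF_{t-1}$-measurable variable $y=\lambda(\nu_t-p_t)$, the ratio is therefore
\begin{equation*}
  e^{y}e^{\lambda x-\lambda ux^2/2}\le e^{y}(1+\lambda x),
\end{equation*}
and the right-hand side has conditional mean $e^y(1-y)\le1$. The same holds with $-M_t$ in place of $M_t$: use Hoeffding's lemma at $-u$, or change the signs of $x$ and $y$.

\subsection{Derivation of the Margins}\label{app:margins}

Since $M_t=0$ while $N_t=0$, it suffices to show that $\PP(\exists t:M_t>g(v_t))\le\delta$. The two-sided claim then follows by applying the argument to $M_t$ and $-M_t$ at level $\delta/2$.

\paragraph{Margins \eqref{eq:eb} and \eqref{eq:hoeffding}.}
For $j\ge1$, let $L_j=1.4A(2^{j-1})$, $w_j=2^{j-1/2}$ and $u_j=\sqrt{2L_j/w_j}$. By Ville's inequality and $1.4\cdot0.72>1$, the probability that $E_t(u_j)\ge e^{L_j}$ for some $t$ and $j$ is at most
\begin{equation*}
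  \sum_{j\ge1}e^{-L_j}\le\frac{\delta}{5.19}\int_0^\infty(1\vee x\log2)^{-1.4}\,dx
  =\frac{\delta}{5.19}\cdot\frac{3.5}{\log2}<\delta .
\end{equation*}
Outside this event, fix $t$, write $v=v_t=V_t\vee1$, and choose $j$ with $2^{j-1}\le v<2^j$. Rearranging $E_t(u_j)<e^{L_j}$ gives $M_t<L_j/u_j+u_jv/2+\kappa L_j$. Since $v/w_j\in[1/\sqrt2,\sqrt2]$,
\begin{equation*}
  \Big(\frac{L_j}{u_j}+\frac{u_jv}{2}\Big)^2
  =vL_j\Big(1+\frac{v}{2w_j}+\frac{w_j}{2v}\Big)
  \le\Big(1+\frac{3}{\sqrt8}\Big)vL_j<2.061\,vL_j .
\end{equation*}
As $L_j\le1.4A(v)$ and $2.061\cdot1.4<1.7^2$, we conclude that
\begin{equation}\label{eq:curve}
  M_t<1.7\sqrt{vA(v)}+1.4\kappa A(v)\le g(v).
\end{equation}

\paragraph{Margin \eqref{eq:normal}.}
Let $W_t$ be the average of $E_t(|G|)$ over $G\sim N(0,1/\rho)$, with the data held fixed. By Tonelli's theorem, $W_t$ is a nonnegative supermartingale with $W_0=1$. Suppose that $M_t>g(v)$, where $v=v_t=V_t+\rho$. Then $M_t>0$, so $e^{|G|M_t}\ge e^{GM_t}+e^{-GM_t}-1$. Multiplying by $e^{-G^2V_t/2}$ and averaging over $G$ gives
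\begin{equation*}
  W_t\ge\sqrt{\rho/v}\,\big(2e^{M_t^2/(2v)}-1\big)
  >\sqrt{\rho/v}\,\big(2e^{H(v)}-2\big)=1/\delta .
\end{equation*}
By Ville's inequality, the probability that this ever happens is at most $\delta$. \qed

\subsection{\texorpdfstring{Derivation of the Constant $c$}{Derivation of the Constant c}}\label{app:c}

Let $\theta\ge1$. Since $x\mapsto(\log x)_+$ is $1$-Lipschitz and $A>1$, we have $A(\theta v)\le A(v)+\log\theta\le\theta A(v)$ for $v\ge1$. Since $1+\sqrt\theta\,y\le1+\theta y\le(1+y)^\theta$ for $y\ge0$, we also have $H(\theta v)\le\theta H(v)$. Hence all three non-decreasing functions $g$ satisfy
\begin{equation*}
  g(\theta v)\le\theta g(v),\qquad v\ge v_* .
\end{equation*}
The margin is constant at abstentions and jumps from $0$ to $g(v_*)$ at the first active step. A later active step moves $v_t$ from some $v\ge v_*$ to $v+h$ with $0\le h\le v_*$, and
\begin{equation*}
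  0\le g(v+h)-g(v)\le h\,\frac{g(v)}{v}\le h\,\frac{g(v_*)}{v_*}\le g(v_*).
\end{equation*}
This completes the proof of Lemma \ref{lem:margins}. \qed

\section{Proofs}\label{app:proofs}

Every sequence considered below starts at zero. By the third tool of Section \ref{sec:warmup}, we need to bound it only at steps where it increases.

\subsection{Proof of Theorem \ref{thm:run}}

\begin{proof}
Put $r=B-\alpha/\gamma+\alpha\ge c\ge1$. By \eqref{eq:rule}, step $t$ is active exactly when $S^c_{t-1}+r<\alpha t$.
\begin{enumerate}
  \item With probability at least $1-\delta$, we have $\sum_{i\le t}\nu_i=S_t+M_t\le S^c_t$ for all $t\ge0$. The sequence $\sum_{i\le t}\nu_i-\alpha t$ increases only at active steps. At such a step, on this event, $\sum_{i\le t}\nu_i\le S^c_{t-1}+1<\alpha t$. Only $r\ge1$ has been used.
  \item The sequence $S^c_t-\alpha t$ also increases only at active steps, and there $S^c_t\le S^c_{t-1}+c<\alpha t$. Moreover, $S_t\le S^c_t$.
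  \item The sequence $D_t=\alpha t-S^c_t$ satisfies $D_t-D_{t-1}\le\alpha-Z_t$. An increase thus requires $Z_t=0$, and hence $\eta_t=\alpha+\gamma(D_{t-1}-B)<1$. In that case $D_t\le D_{t-1}+\alpha<B+(1-\alpha)/\gamma+\alpha$, a bound that also exceeds $D_0=0$. \qedhere
\end{enumerate}
\end{proof}

\subsection{Proof of Theorem \ref{thm:roll}}

\begin{proof}
Fix $\tau$ and let $s=s_\tau$. The sequence $C(s,t)$, $s\le t\le\tau$, changes only at active steps. At such a step, $s_t\le s<t$ and $\tau_s\le\tau$, so \eqref{eq:check} gives $C(s,t)\le\alpha(\tau-s)$. Hence $C(s,\tau)\le\alpha k_\tau$.

Both terms in \eqref{eq:window} at $t=\tau$ are at least $S_\tau-S_s$, which completes Part (2). On the event that $|M_t|\le b_t$ for all $t$, both are also at least $\sum_{s<t\le\tau}\nu_t$: the first because $\nu_t\le1$ and $\nu_t=0$ at abstentions, and the second because this sum equals $S_\tau-S_s+M_\tau-M_s$. The event does not depend on $\tau$ and has probability at least $1-\delta$, which gives Part (1).
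\end{proof}

\begin{remark}[Unbounded sets at active steps]
A split conformal set at a very small positive level can equal $\mathbb{R}$. Read literally, Fang's Algorithm 2 counts such a step in $N_t$ but keeps the previous value of the explicit margin. The proof covers this reading too. The bound $|M_t|\le b_t$ persists because $M_t$ does not move at such a step. The retained margin is at most the updated one, so $C(s,t)\le C^{(Z_t)}(s,t)$ and \eqref{eq:check} still applies.
\end{remark}

\end{document}
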